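\documentclass[11pt,reqno]{amsart}
\usepackage{amsfonts,amssymb,amsmath,fullpage}
\numberwithin{equation}{section}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The convergence horizon of the block Gaussian Kaczmarz method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On an inconsistent system $Ax\approx b$, the block Gaussian Kaczmarz method with a fresh sketch at each step does not converge. Its iterates settle into a limiting distribution around the least squares solution. Rebrova and Needell bounded the resulting mean squared error, called the convergence horizon, by a quantity proportional to $\sigma_{\min}^{-4}(A)$, and asked how to quantify the small variability of the iterates seen in their experiments.

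We determine the horizon for every $m\times n$ matrix of full column rank and every block size $s\le n-7$, up to absolute constants and a shift of $s$ by six. It is governed by a low-rank approximation error of $A$, and the condition number does not enter. We then show that the limiting covariance is an explicit multiple of $(A^TA+2\lambda\Id)^{-1}$, up to a relative error $O(1/D)$ of optimal order. Here $\lambda$ is the ridge parameter with $s$ degrees of freedom, and $D$ is the effective number of squared singular values near $\lambda$. The only spectral assumption is that $D$ exceeds an absolute constant. Under this assumption, every one-dimensional marginal of the limit is within $O(1/D)$ of a Gaussian in total variation, and the squared error has relative variance $O(1/D)$.
\end{abstract}

\maketitle

\section{Introduction}

This paper describes the long-run behavior of the block Gaussian Kaczmarz method on a linear system that has no exact solution. We first recall what is known for methods that sample rows.

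\subsection{Kaczmarz methods on inconsistent systems}
Let $A\in\R^{m\times n}$ have singular values $\sigma_1\ge\dots\ge\sigma_n>0$. Let $x_*$ minimize $\|Ax-b\|$, and suppose that the residual $e:=Ax_*-b$ is nonzero. The randomized Kaczmarz method of Strohmer and Vershynin \cite{SV} repeatedly projects onto the solution set of one equation, chosen with probability proportional to the squared norm of its row. Needell \cite{Nee} showed that it approaches a neighborhood of $x_*$. In the form proved in \cite{ZF},
\begin{equation}\label{rk}
\E\|x_k-x_*\|^2\le\Big(1-\frac{\sigma_n^2}{\|A\|_F^2}\Big)^k\|x_0-x_*\|^2+\frac{\|e\|^2}{\sigma_n^2}.
\end{equation}
The error that remains as $k\to\infty$ is the \emph{convergence horizon}. A bound of the same type holds for the block method on a well-conditioned row partition \cite{NT}. One can pass below the horizon by changing the algorithm, for instance by adding column projections \cite{ZF} or by averaging the iterates \cite{EGW}.

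Estimates like \eqref{rk} divide the noise added in one step by the worst contraction rate, so they deteriorate as $\sigma_n\to0$. For row sampling this can really happen (Section~\ref{ex:rows}). We show that Gaussian sketching behaves differently, and we compute its horizon.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\dagger$ for the pseudoinverse and $\preceq$ for the Loewner order. The letter $C$ denotes absolute constants, which may change from line to line. Constants in $O(\cdot)$ are also absolute. For $\mu>0$ put
$$
f(\mu):=\sum_{i=1}^n\frac{\sigma_i^2}{\sigma_i^2+\mu},
$$
and for $0<t<n$ define $\lambda_t$ by $f(\lambda_t)=t$.

\subsection{Organization and Contribution}
Section~\ref{sec:bgk} introduces the method and states the results. Theorem~\ref{thm:all} gives two-sided bounds on the horizon with no assumption on the spectrum. Theorems~\ref{thm:cov} and \ref{thm:var} give the limiting covariance and the size of the fluctuations when one explicit spectral parameter is large. The proofs are in Section~\ref{sec:proofs}. They rest on an inverse moment inequality for Wishart matrices with arbitrary covariance, and on a comparison of the sketched projector with the Gaussian orthogonal ensemble. Section~\ref{sec:ex} works out examples and shows that neither row sampling nor a fixed finite collection of sketches has the same guarantee.

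\section{Block Gaussian Kaczmarz}\label{sec:bgk}

The \emph{block Gaussian Kaczmarz} (BGK) method belongs to the sketch-and-project family of Gower and Richt\'arik \cite{GR}. From a deterministic starting point $x_0$ it iterates
\begin{equation}\label{iter}
x_k=x_{k-1}-(S_k^TA)^\dagger S_k^T(Ax_{k-1}-b),
\end{equation}
where $S_1,S_2,\dots$ are independent $m\times s$ matrices with i.i.d.\ standard normal entries. For $s\ge n$ each step solves a sketched least squares problem from scratch. This case is understood: for $s\ge n+2$ the error has covariance $\|e\|^2(A^TA)^{-1}/(s-n-1)$ (see \cite{BP,EW}).

We assume throughout that $1\le s\le n-2$. As we check in Section~\ref{sec:red}, $x_k$ then converges in distribution, together with its second moments, to a random vector $x_\infty$ with mean $x_*$. The horizon is
$$
H:=\lim_{k\to\infty}\E\|x_k-x_*\|^2=\tr\Cov(x_\infty).
$$
Rebrova and Needell \cite{RN} proved, for $s\le\alpha n$ with $\alpha<1$, that
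\begin{equation}\label{rn}
H\le\frac{C(\sqrt s\|A\|+\|A\|_F)^2\|e\|^2}{\sigma_n^4(\sqrt n-\sqrt s)^2}.
\end{equation}
Their experiments identified the steadiness of the error under spiky noise as one of the few advantages of Gaussian sketching, and they left its quantification open.

Later work sharpened the rate on consistent systems. The expected projection is close to the ridge operator $A^TA(A^TA+\lambda_s\Id)^{-1}$ under stable rank assumptions \cite{DLLM,DR}, and the rate is tied to the error of the randomized SVD \cite{DR}. For least squares, \cite{GHL} bounds the error of averaged block Kaczmarz iterates, including on Gaussian data.

Two other lines of work are close to ours. First, the same kind of projection step appears in adaptive filtering as the affine projection algorithm, whose steady state has been studied under simplifying approximations \cite{SS}. For stochastic gradient descent with a constant step and independent noise, a bound on the stationary covariance that is free of the condition number appears in \cite{JKK}. Our upper bound uses the same idea of comparing the noise with the contraction in the Loewner order.

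Second, a single step of \eqref{iter} is minimum norm interpolation with Gaussian design, whose risk has known deterministic approximations \cite{HMRT,CM,MS}. The leading terms of our one-step formula agree with them. However, about $\lambda_s/\sigma_n^2$ steps contribute to $x_\infty$, and this number can be arbitrarily large. Rare sketches therefore cannot be discarded. We need expectations with a small \emph{relative} error in every singular direction, uniformly over spectra.

\subsection{Main results}
For $t\ge0$ define
\begin{equation}\label{ell}
\ell(t):=\min_{\|T\|_F^2\le t}\|A-AT\|_F^2=\sup_{\mu>0}\mu\,(f(\mu)-t),
\end{equation}
and let $\ell(t):=\ell(0)=\|A\|_F^2$ for $t<0$. The equality in \eqref{ell} is Lagrange duality. The function $\ell$ is a convex relaxation of the best rank-$t$ approximation error. For integers $t\ge0$,
\begin{equation}\label{tail}
\frac14\sum_{i>4t}\sigma_i^2\le\ell(t)\le\sum_{i>t}\sigma_i^2 .
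\end{equation}
Indeed, $T$ may be any rank-$t$ orthogonal projector, and in the basis of right singular vectors at most $4t$ diagonal entries of a feasible $T$ exceed $1/2$.

\begin{theorem}[Horizon for an arbitrary matrix]\label{thm:all}
Let $A$ have full column rank and let $1\le s\le n-7$. Then
\begin{equation}\label{twosided}
\frac{(n-s)\|e\|^2}{64\,\ell(s-6)}\le H\le\frac{3(n-s)\|e\|^2}{\ell(s+6)}.
\end{equation}
Moreover, for every real $p\ge1$ with $s+2p+4<n$,
\begin{equation}\label{moments}
\big(\E\|x_\infty-x_*\|^{2p}\big)^{1/p}\le\frac{4n\|e\|^2}{\ell(s+2p+4)}.
\end{equation}
\end{theorem}

In particular, $H$ stays bounded when $\sigma_{s+8},\dots,\sigma_n$ all tend to zero with $\|e\|$ fixed. By Markov's inequality, the squared error exceeds three times the right side of \eqref{moments} with probability at most $3^{-p}$.

To state the sharp result, put $\lambda:=\lambda_s$ and
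\begin{equation}\label{defs}
D:=\sum_{i=1}^n\frac{\lambda\sigma_i^2}{(\sigma_i^2+\lambda)^2},\qquad
s_*:=s-f(2\lambda),\qquad
\Sigma_*:=\frac{\|e\|^2}{s_*}\,(A^TA+2\lambda\Id)^{-1}.
\end{equation}
Comparing term by term gives $D\le\min(s,n-s)$ and $D/2\le s_*\le\min(D,s/2)$.

\begin{theorem}[Limiting covariance]\label{thm:cov}
There are absolute constants $C$ and $D_0$ such that, for every $A$ of full column rank and every $s$ with $D\ge D_0$,
$$
\Big(1-\frac CD\Big)\Sigma_*\preceq\Cov(x_\infty)\preceq\Big(1+\frac CD\Big)\Sigma_* .
$$
\end{theorem}

The next theorem quantifies the variance reduction observed in \cite{RN}. It holds for every residual $e$, however spiky.

\begin{theorem}[Fluctuations]\label{thm:var}
Under the assumptions of Theorem~\ref{thm:cov}, for every $u\ne0$ the law of $\langle u,x_\infty-x_*\rangle$ is within total variation distance $C/D$ of $N(0,u^T\Sigma_*u)$. Moreover,
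$$
\E\Big(\frac{\|x_\infty-x_*\|^2}{\tr\Sigma_*}-1\Big)^2\le\frac CD,
\qquad
\E\Big(\frac{s_*}{s}\cdot\frac{\|Ax_\infty-b\|^2}{\|e\|^2}-1\Big)^2\le\frac CD .
$$
\end{theorem}

\begin{remark}[When $D$ is large]\label{rem:D}
For every $1\le j\le\min(s,n-s)$,
$$
D\ge\frac j4\cdot\frac{\sigma_{s+j}}{\sigma_{s-j+1}}.
$$
So it suffices that many singular values with index near $s$ are comparable. The rest of the spectrum is arbitrary.

To see this, put $\pi_i=\sigma_i^2/(\sigma_i^2+\lambda)$ and $a=\sum_{i\le s}(1-\pi_i)=\sum_{i>s}\pi_i$. Either $\pi_s\ge1/2$ or $\pi_{s+1}\le1/2$, so $D=\sum\pi_i(1-\pi_i)\ge a/2$. If $\lambda\ge\sigma_{s-j+1}\sigma_{s+j}$, the first sum for $a$ has $j$ terms that are at least $\sigma_{s+j}/(2\sigma_{s-j+1})$. Otherwise the second sum does.
\end{remark}

\subsection{Finitely many iterations and averaging}
The proof also shows that the ridge approximation of the expected projection holds for every spectrum, at the cost of a shift in $s$. This controls how fast the limit is reached.

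\begin{theorem}[Approach to the limit]\label{thm:rate}
Let $A$ have full column rank, let $5\le s\le n-5$, and put $P=(S_1^TA)^\dagger S_1^TA$. Then
$$
A^TA(A^TA+\lambda_{s-4}\Id)^{-1}\preceq\E P\preceq A^TA(A^TA+\lambda_{s+4}\Id)^{-1}.
$$
With $\beta=\lambda_{s-4}/(\lambda_{s-4}+\sigma_n^2)$, we have $\E\|x_k-x_*\|^2\le\beta^k\|x_0-x_*\|^2+H$. Also, $x_k$ and $x_\infty$ can be coupled so that $\E\|x_k-x_\infty\|^2\le\beta^k(\|x_0-x_*\|^2+H)$.
\end{theorem}

\begin{corollary}[Averaged iterates]\label{cor:avg}
Under the assumptions of Theorem~\ref{thm:cov}, let $\bar x_k=(x_1+\dots+x_k)/k$. Then $k\E(\bar x_k-x_*)(\bar x_k-x_*)^T$ converges, and its limit lies in the Loewner order between the two matrices
$$
\Big(1\pm\frac CD\Big)\frac{\|e\|^2}{s_*}(A^TA)^{-1}.
$$
\end{corollary}

Thus, for large $k$, the average is about as accurate in every direction as the exact solution of a Gaussian sketch with $ks_*$ rows.

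\subsection{Remarks on sharpness}

\begin{remark}[The error $1/D$]
If $A$ has orthonormal columns, then $\Cov(x_\infty)$ is a multiple of the identity by rotation invariance. Summing \eqref{stat} below over $i$ gives $\Cov(x_\infty)=\|e\|^2\Id/(n-s-1)$. On the other hand, $\Sigma_*=\|e\|^2\Id/(n-s)$ and $D=s(n-s)/n$. For $s\ge n/2$, the relative error in Theorem~\ref{thm:cov} is therefore at least $1/(2D)$.
\end{remark}

\begin{remark}[The range of $p$ and the shift]
The two terms of the recursion \eqref{rec} below are orthogonal. Hence $\|x_\infty-x_*\|^2$ stochastically dominates $\|e\|^2\sigma_1^{-2}\chi_s^2/\chi^2_{n-s+1}$, with independent chi-squared variables. So the left side of \eqref{moments} is infinite once $2p\ge n-s+1$.

Orthogonality also gives $H\ge\|e\|^2\E\tr(S_1^TAA^TS_1)^{-1}$. If $s+1$ singular values equal one and the others tend to zero, this lower bound diverges while $\ell(s)$ stays away from zero. Some shift in the upper bound of \eqref{twosided} is thus necessary.
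\end{remark}

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Reduction to a Gaussian recursion}\label{sec:red}
We work in the basis of right singular vectors, so that $A=U\diag(\sigma_i)$ with $U^TU=\Id$ and $U^Te=0$. For one sketch $S$, let $g_1,\dots,g_n$ be the columns of $S^TU$ and let $g_0=S^Te/\|e\|$. These are independent standard Gaussian vectors in $\R^s$, as in the independence lemma of \cite{RN}. Put
$$
d_i=\sigma_i^2,\quad X=S^TA,\quad W=XX^T=\sum_{i=1}^nd_ig_ig_i^T,\quad P=X^TW^{-1}X,\quad Q=\Id-P.
$$
With a subscript for the iteration number, the error $z_k=x_k-x_*$ satisfies
\begin{equation}\label{rec}
z_k=Q_kz_{k-1}-\|e\|X_k^TW_k^{-1}g_{0,k}.
\end{equation}

Replacing one $g_i$ by $-g_i$ preserves $W$ and the joint law. We refer to this as \emph{sign symmetry}. It shows that $\E P$ is diagonal. Its entries $\bar P_i$ are positive, and
\begin{equation}\label{contr}
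\E\|Q_k\cdots Q_1z\|^2\le(1-\min_i\bar P_i)^k\|z\|^2\qquad(z\in\R^n).
\end{equation}
Let $\nu_i=d_i\E g_i^TW^{-2}g_i$. The formula for the mean of an inverse Wishart matrix gives $\sum_i\nu_i=\E\tr W^{-1}\le\sigma_n^{-2}s/(n-s-1)$.

Write $z_k=Q_k\cdots Q_1z_0+\zeta_k$, where $\zeta_k$ solves \eqref{rec} with $\zeta_0=0$. Given the matrices $X_j$, the vector $\zeta_k$ is a centered Gaussian. Reversing the order of the sketches shows that $\zeta_k$ has the law of $\|e\|V_k^{1/2}\gamma$, where $\gamma\sim N(0,\Id_n)$ is independent of
$$
V_k=\sum_{j=1}^kQ_1\cdots Q_{j-1}\,X_j^TW_j^{-2}X_j\,Q_{j-1}\cdots Q_1 .
$$
These matrices increase to a limit $V$, and $\E\tr V<\infty$ by \eqref{contr}. Hence $z_k$ converges in distribution, with its second moments, to $z_\infty=\|e\|V^{1/2}\gamma$. The law of $z_\infty$ is stationary for \eqref{rec}, and
\begin{equation}\label{split}
\E\|z_k\|^2=\E\|Q_k\cdots Q_1z_0\|^2+\|e\|^2\E\tr V_k\le\E\|Q_k\cdots Q_1z_0\|^2+H.
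\end{equation}
By sign symmetry, the law of $z_\infty$ is invariant under sign changes of the coordinates. So $\E V=\diag(c_i)$ and $H=\|e\|^2\sum_ic_i$. Stationarity gives
\begin{equation}\label{stat}
c_i=\sum_{j=1}^n(\E Q_{ij}^2)\,c_j+\nu_i .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:rate}, inverse moments and duality}
We need two lemmas about general weighted Wishart matrices. Let $d_1,\dots,d_N>0$ with $N\ge s$, let $g_1,\dots,g_N$ be independent standard Gaussian vectors in $\R^s$, and let $\eps,r\ge0$. In these two lemmas,
$$
W=\eps\Id+\sum_{i=1}^Nd_ig_ig_i^T,\qquad\varphi(t)=\sum_{i=1}^N\frac{d_it}{1+d_it}.
$$
Let $M$ be the unique number larger than $r\|W^{-1}\|$ such that
\begin{equation}\label{defM}
\tr(MW-r\Id)^{-1}=1 .
\end{equation}
Then $M\ge\tr W^{-1}$, with equality for $r=0$. The definition is a scale-invariant form of the lower barrier of \cite{BSS}. We combine it with Gaussian integration by parts, a standard tool for resolvents \cite{PS}.

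\begin{lemma}[Inverse moments]\label{lem:stein}
Let $p\ge1$.
\begin{enumerate}
\item[(a)] The number $t=(\E M^p)^{1/p}$ satisfies $\varphi(t)+\eps t\le s+2r+2p+1$.
\item[(b)] Let $g$ be another independent standard Gaussian vector, $Y=g^TW^{-1}g$, and $\psi=dY/(1+dY)$ with $d>0$. Then $t=(\E[\psi M^p]/\E\psi)^{1/p}$ satisfies $\varphi(t)+\eps t\le s+2r+2p+3$.
\end{enumerate}
If $\eps=0$ and $t=\infty$, the left side is read as $N$.
\end{lemma}

\begin{proof}
As $\eps\downarrow0$, both $M$ and $\psi$ increase to their values at $\eps=0$. By monotone convergence we may assume $\eps>0$. Put
$$
K=MW,\quad R=(K-r\Id)^{-1},\quad h_i=\sqrt{Md_i}\,g_i,\quad q_i=\frac{Md_i}{1+Md_i},\quad Z=\tr KR^2 .
$$
Then $\tr R=1$, $0\preceq R\preceq\Id$ and $KR=\Id+rR$. Consequently $1\le Z\le1+r$. Also $\sum h_ih_i^T=K-\eps M\Id$. Since $M\le(s+r)/\eps$, the functions below and their derivatives grow at most polynomially.

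Write $\nabla_i$ and $\dv_i$ for differentiation in $g_i$. Differentiating \eqref{defM} gives
$$
\nabla_i\log M=-2Md_iR^2g_i/Z,
$$
and therefore
$$
\dv_i(Rg_i)=1-h_i^TRh_i-h_i^TR^2h_i+2h_i^TKR^4h_i/Z .
$$
We have $\nabla_iq_i=q_i(1-q_i)\nabla_i\log M$ and $q_i(h_i^TRh_i+g_i^TRg_i)=h_i^TRh_i$. It follows that
$$
\dv_i(q_iRg_i)-q_ig_i^TRg_i=q_i-h_i^TRh_i-q_ih_i^TR^2h_i+\frac{2q_i}{Z}h_i^T(q_iR^3+rR^4)h_i .
$$
The sum of the right sides over $i$ is $\varphi(M)+\eps M-s-r-\alpha+2\alpha'$, where
$$
\alpha=\sum_iq_ih_i^TR^2h_i,\qquad\alpha'=\frac1Z\sum_iq_ih_i^T(q_iR^3+rR^4)h_i .
$$
Both $\alpha$ and $\alpha'$ lie in $[0,1+r]$, because $\sum_ih_i^TR^2h_i\le Z$.

For a function $\Psi$ of $g_1,\dots,g_N$, put $\partial\Psi=\sum_iq_i\langle Rg_i,\nabla_i\Psi\rangle$. Gaussian integration by parts for the vector field $(\Psi q_iRg_i)_i$ gives
\begin{equation}\label{stein}
\E\big[\Psi\cdot(\varphi(M)+\eps M-s-r-\alpha+2\alpha')\big]=-\E\partial\Psi .
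\end{equation}
The formula for $\nabla_i\log M$ gives
\begin{equation}\label{dM}
|\partial\log M|=\frac2Z\sum_iq_ih_i^TR^3h_i\le2\|R\|\le2 .
\end{equation}
For fixed $g$, the Cauchy--Schwarz inequality and the relation $RW=WR$ give
$$
|\partial Y|=2\Big|\sum_iq_id_i(g^TW^{-1}Rg_i)(g_i^TW^{-1}g)\Big|\le2\sqrt{g^TW^{-1}R^2g}\,\sqrt Y\le2Y .
$$
Hence $|\partial\psi|\le2\psi$.

Apply \eqref{stein} with $\Psi=\psi M^p$ and average over $g$. This yields
$$
\E\big[\psi M^p(\varphi(M)+\eps M)\big]\le(s+2r+2p+3)\E[\psi M^p].
$$
The function $v\mapsto v\,(\varphi(v^{1/p})+\eps v^{1/p})$ is convex. Indeed, if $q=d_iv^{1/p}/(1+d_iv^{1/p})$, then the derivative of $vq$ is $q+q(1-q)/p$, which increases with $q\in[0,1]$. Jensen's inequality for the probability measure with density $\psi/\E\psi$ proves (b). The choice $\Psi=M^p$ proves (a) in the same way.
\end{proof}

The second lemma turns upper bounds into lower bounds.

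\begin{lemma}[Duality]\label{lem:dual}
Let $\eps=0$ and $1\le k\le s$. Let $Y=G^TW^{-1}G$, where $G$ is an independent $s\times k$ standard Gaussian matrix. Let $\tilde Y$ be defined in the same way, with weights $1/d_i$ and with $N+k-s$ in place of $s$. Then $Y^{-1}$ and $\tilde Y$ have the same law.
\end{lemma}

\begin{proof}
Let $B=(g_1,\dots,g_N,G)$ and $\Delta=\diag(d_1,\dots,d_N,1,\dots,1)$. The kernel of $B\Delta^{1/2}$ is $\Delta^{-1/2}\ker B$, and $\ker B$ is a uniformly random subspace of dimension $N+k-s$. So the kernel has the law of the row space of $\tilde B\Delta^{-1/2}$, where $\tilde B$ is standard Gaussian with $N+k-s$ rows. By the Woodbury formula, the last $k\times k$ blocks of the projectors onto these two spaces are $(\Id+Y)^{-1}$ and $(\Id+\tilde Y^{-1})^{-1}$.
\end{proof}

We return to the notation of Section~\ref{sec:red}. For the weights $d_1,\dots,d_n$ we have $\varphi(t)=f(1/t)$, and deleting one weight lowers $\varphi$ by at most one. Let $W_{(i)}=W-d_ig_ig_i^T$.

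\begin{proposition}\label{prop:P}
For $\eps\ge0$ let $\bar P_i(\eps)=d_i\E g_i^T(W+\eps\Id)^{-1}g_i$, so that $\bar P_i(0)=\bar P_i$. If $f(\mu)+\eps/\mu\ge s+4$, then $\bar P_i(\eps)\le d_i/(d_i+\mu)$. If $s\ge5$, then $\bar P_i\ge d_i/(d_i+\lambda_{s-4})$.
\end{proposition}

\begin{proof}
Let $Y=g_i^T(W_{(i)}+\eps\Id)^{-1}g_i$. By the Sherman--Morrison formula,
$$
\bar P_i(\eps)=\E\frac{d_iY}{1+d_iY}=\E\frac{d_i}{d_i+1/Y}.
$$
By Lemma~\ref{lem:stein}(a) with $r=0$ and $p=1$, the number $t=\E Y$ satisfies $f(1/t)+\eps t\le s+4$. So $\E Y\le1/\mu$, and the first claim follows from concavity in $Y$.

For $\eps=0$, Lemma~\ref{lem:dual} lets us apply the same bound to $t=\E(1/Y)$, with weights $1/d_j$ and dimension $n-s$. It reads $n-f(t)\le n-s+4$. So $\E(1/Y)\le\lambda_{s-4}$, and the second claim follows from convexity in $1/Y$.
\end{proof}

\noindent{\bfseries Proof of Theorem~\ref{thm:rate}.}
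The bounds on $\E P$ are Proposition~\ref{prop:P} with $\eps=0$. The error bound follows from \eqref{contr} and \eqref{split}. For the coupling, run a second sequence with the same sketches from an independent copy of $x_\infty$, and apply \eqref{contr} to the difference. \qed

\subsection{Proof of Theorem~\ref{thm:all}, arbitrary spectra}

\begin{proposition}\label{prop:V}
Let $p\ge1$ and $s+2p+4<n$, and put $L=2/\ell(s+2p+4)$. Then $\E(u^TVu)^p\le L^p$ for every unit vector $u$.
\end{proposition}

\begin{proof}
Take any $\mu$ with $2r:=f(\mu)-s-2p-4>0$. Apply Lemma~\ref{lem:stein}(b) to $W_{(i)}$ with $g=g_i$ and $d=d_i$, so that $\psi=P_{ii}$. It gives $f(1/t)\le f(\mu)$, that is, $t\le1/\mu$. Since $\|W^{-1}\|\le\|W_{(i)}^{-1}\|\le M/r$, we get
$$
\E\big[\|W^{-1}\|^pP_{ii}\big]\le(r\mu)^{-p}\bar P_i .
$$
Optimizing over $\mu$ and using sign symmetry, we obtain
\begin{equation}\label{tilt}
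\E\big[\|W^{-1}\|^pP\big]\preceq L^p\,\E P .
\end{equation}

Let $u_j=Q_{j-1}\cdots Q_1u$. The Pythagorean theorem gives $\sum_j\|P_ju_j\|^2\le1$, as usual for the Kaczmarz method (see \cite{KM}). By the definition of $V$ and Jensen's inequality,
$$
(u^TVu)^p\le\Big(\sum_j\|W_j^{-1}\|\,\|P_ju_j\|^2\Big)^p\le\sum_j\|W_j^{-1}\|^p\|P_ju_j\|^2 .
$$
Since $u_j$ is independent of $X_j$, \eqref{tilt} bounds the expectation of the last sum by $L^p\sum_j\E\|P_ju_j\|^2\le L^p$.
\end{proof}

\noindent{\bfseries Proof of Theorem~\ref{thm:all}.}
\emph{Upper bounds.} We have $\|z_\infty\|^2=\|e\|^2\gamma^TV\gamma$. Condition on $\gamma$, apply Proposition~\ref{prop:V}, and use $\E\|\gamma\|^{2p}\le(n+2p)^p\le(2n)^p$. This proves \eqref{moments}.

With $p=1$ the proposition gives $c_i\le2/\ell(s+6)$. Sum \eqref{stat} over $i$, using $\|Q\|_F^2=n-s$ and Lemma~\ref{lem:stein}(a):
$$
\sum_ic_i\le\frac{2(n-s)}{\ell(s+6)}+\E\tr W^{-1}\le\frac{2(n-s)}{\ell(s+6)}+\frac1{\lambda_{s+3}} .
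$$
Only $\mu<\lambda_{s+6}$ gives a positive value in the supremum defining $\ell(s+6)$. Hence $\ell(s+6)\le(n-s)\lambda_{s+3}$, and the upper bound in \eqref{twosided} follows.

\emph{Lower bound.} Since $\E Q_{ii}^2\ge1-2\bar P_i$, equation \eqref{stat} gives
\begin{equation}\label{low}
c_i\ge\nu_i/(2\bar P_i).
\end{equation}
Suppose first that $s\ge7$. Put $\mu=\lambda_{s-4}$, $\delta=f(\mu)-f(2\mu)$ and $\eps=2\mu(8+\delta)$, so that $f(2\mu)+\eps/(2\mu)=s+4$. From $W^{-1}-(W+\eps\Id)^{-1}\preceq\eps W^{-2}$ we get $\eps\nu_i\ge\bar P_i-\bar P_i(\eps)$. By \eqref{low} and Proposition~\ref{prop:P},
$$
\sum_ic_i\ge\frac1{2\eps}\sum_i\Big(1-\frac{d_i+\mu}{d_i+2\mu}\Big)=\frac{n-f(2\mu)}{4\eps}\ge\frac{n-s}{4\eps}.
$$
A termwise comparison gives $f(\mu/2)-f(\mu)\ge\delta/2$. Evaluating \eqref{ell} at $\mu/2$, we obtain $\ell(s-6)\ge\frac\mu2(2+\frac\delta2)\ge\eps/16$. This proves the claim for $s\ge7$.

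For $s\le6$, the Cauchy--Schwarz inequality gives $\bar P_i^2\le sd_i\nu_i$, so $c_i\ge\bar P_i/(2sd_i)$. Let $G=(g_1,\dots,g_n)$, $O=(GG^T)^{-1/2}G$ and $\Delta=\diag(d_i)$. Since $\E O^TO=\frac sn\Id$,
$$
\sum_i\frac{\bar P_i}{d_i}=\E\tr(O\Delta O^T)^{-1}\ge\frac{s^2}{\E\tr(O\Delta O^T)}=\frac{sn}{\|A\|_F^2}.
$$
Thus $\sum_ic_i\ge n/(2\|A\|_F^2)=n/(2\ell(s-6))$. \qed

\subsection{Moments of the sketched projector}
Dividing $A$ and $b$ by $\sqrt\lambda$ changes neither the iterates nor the quantities \eqref{defs}. So we assume from now on that $\lambda=1$. Put
$$
d_0=0,\qquad\pi_i=\frac{d_i}{1+d_i},\qquad\omega_i=\pi_i(1-\pi_i),
$$
so that $\sum\pi_i=s$ and $\sum\omega_i=D$. The ratio $(1+d_it)/(1+d_i)$ lies between $1$ and $t$. Hence $\varphi(t)=f(1/t)$ satisfies
\begin{equation}\label{phi}
|\varphi(t)-s|\ge\frac{D|t-1|}{\max(1,t)},\qquad t\varphi'(t)\le D\max(t,1/t).
\end{equation}

Define a symmetric random matrix $F$, indexed by $\{0,\dots,n\}$, by
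\begin{equation}\label{defF}
g_i^TW^{-1}g_j=(1-\pi_i)\delta_{ij}+(1-\pi_i)(1-\pi_j)F_{ij}.
\end{equation}
In particular, $P_{ij}=\pi_i\delta_{ij}+\sqrt{\omega_i\omega_j}\,F_{ij}$. Let $\Gamma$ be a matrix of the same size from the Gaussian orthogonal ensemble, normalized by $\E\Gamma_{ij}\Gamma_{kl}=\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$. We will compare $F$ with $\Gamma/\sqrt D$.

We write $\xi=O_*(a)$ if, for every $p\ge1$, there is $C_p$ depending only on $p$ such that $(\E\|\xi\|^p)^{1/p}\le C_pa$ whenever $D\ge C_p$. Such bounds multiply, by H\"older's inequality. Only finitely many values of $p$ are needed for the theorems.

For a nonempty set $J\subset\{0,\dots,n\}$, let $G_J$ be the matrix with columns $g_j$, $j\in J$, and put
$$
W_J=\sum_{j\notin J}d_jg_jg_j^T,\qquad Y_J=G_J^TW_J^{-1}G_J .
$$
If $|J|\le8\le D$, both matrices are almost surely invertible, because $D\le\min(s,n-s)$.

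\begin{lemma}\label{lem:apriori}
For $|J|\le8$,
$$
\|W_J^{-1}\|=O_*(1/D),\qquad\|Y_J^{-1}\|=O_*(1),\qquad\tr W_J^{-1}=1+O_*(1/D).
$$
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:stein}(a) to $W_J$ with $r=D/8$. For $D$ large in terms of $p$, it gives
$$
\varphi(t)\le s+D/4+2p+9\le s+D/2\le\varphi(2),
$$
where we used \eqref{phi}. So $M=O_*(1)$. This proves the first claim. It also gives $\tr W_J^{-1}=O_*(1)$, and hence $\|Y_J\|=O_*(1)$.

Replacing the weights $d_1,\dots,d_n$ by their reciprocals replaces $\pi_i$ by $1-\pi_i$. This changes $s$ to $n-s$ and preserves $D$. The dimension in Lemma~\ref{lem:dual} is $n-s$ if $0\notin J$, and $n-s+1$ otherwise. So the same argument gives $\|Y_J^{-1}\|=O_*(1)$.

Let $\tau=\tr W^{-1}$. Note that $W_{\{0\}}=W$. Jensen's inequality gives $1/\tau\le\E[Y_{\{0\}}^{-1}\mid W]=O_*(1)$. For an integer $p\ge1$, use \eqref{stein} with $r=0$ and $\Psi=(\varphi(M)-s)^{2p-1}$, and let $\eps\downarrow0$. All the integrands are bounded uniformly in $\eps$, and $\eps M\to0$. With $\eta=\varphi(\tau)-s$, the bound \eqref{dM} gives
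$$
\E\eta^{2p}\le2\E|\eta|^{2p-1}+2(2p-1)\E\Big[\eta^{2p-2}\,\tau\varphi'(\tau)\frac{\|W^{-1}\|}{\tau}\Big].
$$
By \eqref{phi} and the bounds above, the factor multiplying $\eta^{2p-2}$ is $O_*(1)$. H\"older's inequality shows that $a=(\E\eta^{2p})^{1/(2p)}$ satisfies $a^2\le2a+C_p$. So $\eta=O_*(1)$, and $\tau=1+O_*(1/D)$ by \eqref{phi}.

Finally, $W-W_J$ is positive semidefinite of rank at most $8$. Eigenvalue interlacing gives
\begin{equation}\label{interlace}
0\le\tr W_J^{-k}-\tr W^{-k}\le8\|W_J^{-1}\|^k=O_*(D^{-k})\qquad(k=1,2),
\end{equation}
and the third claim follows.
\end{proof}

\begin{proposition}\label{prop:goe}
Let $D$ exceed a sufficiently large absolute constant. If $\mathsf m$ is a product of $l$ matrix entries, with $1\le l\le4$, then
$$
\E\mathsf m(F)=D^{-l/2}\E\mathsf m(\Gamma)+O(D^{-\lfloor l/2\rfloor-1}).
$$
Both expectations vanish unless every index occurs an even number of times in $\mathsf m$.
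\end{proposition}

\begin{proof}
The last statement is sign symmetry. Let $J$ be the set of indices in $\mathsf m$, let $E=Y_J-\Id$, and let $\tau_2=\tr W^{-2}$.

\emph{Step 1: moments of $E$.} Conditionally on $W_J$, the matrix $Y_J$ is a sum of independent matrices $w_a\gamma_a\gamma_a^T$. Here the $w_a$ are the eigenvalues of $W_J^{-1}$, and the $\gamma_a$ are standard Gaussian vectors in $\R^J$. By Lemma~\ref{lem:apriori} and \eqref{interlace}, the conditional joint cumulants of the entries of $E$ are as follows.
\begin{itemize}
\item Those of order one are $O_*(1/D)$.
\item Those of order two are the covariances of $\Gamma$, multiplied by $\tr W_J^{-2}=\tau_2+O_*(D^{-2})$.
\item Those of any fixed order $k\ge2$ are at most $C_k\tr W_J^{-k}=O_*(D^{1-k})$.
\end{itemize}
In the moment--cumulant formula of degree $l$, a partition that is not a pairing therefore contributes $O_*(D^{-a})$ with an integer $a>l/2$. It follows that $E=O_*(D^{-1/2})$ and that, for monomials of any fixed degree $l$,
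\begin{equation}\label{momE}
\E\mathsf m(E)=\E\tau_2^{l/2}\cdot\E\mathsf m(\Gamma)+O(D^{-\lfloor l/2\rfloor-1}).
\end{equation}

\emph{Step 2: from $E$ to $F$.} Let $\Delta$ and $\Pi$ be the diagonal matrices with entries $d_j$ and $\pi_j$, $j\in J$. The Woodbury formula gives
$$
G_J^TW^{-1}G_J=(\Id+Y_J\Delta)^{-1}Y_J=(\Id-\Pi)(\Id+E\Pi)^{-1}(\Id+E).
$$
Comparing with \eqref{defF}, we find $F_{JJ}=(\Id+E\Pi)^{-1}E$. Moreover,
$$
(\Id+E\Pi)^{-1}=\Id-E\Pi^{1/2}\big(\Id-\Pi+\Pi^{1/2}Y_J\Pi^{1/2}\big)^{-1}\Pi^{1/2},
$$
and the inverse on the right has norm at most $\max(1,\|Y_J^{-1}\|)=O_*(1)$. Hence
$$
F_{JJ}=E-E\Pi E+O_*(D^{-3/2}).
$$
So $\mathsf m(F)-\mathsf m(E)$ is a bounded linear combination of monomials of degree $l+1$ in $E$, plus $O_*(D^{-l/2-1})$. By \eqref{momE}, its expectation is $O(D^{-\lfloor l/2\rfloor-1})$, for both parities of $l$. Thus \eqref{momE} holds with $F$ in place of $E$ when $l\le4$.

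\emph{Step 3: normalization.} It remains to compute $\E\tau_2$ and $\E\tau_2^2$. By \eqref{defF},
$$
\sum_{i=1}^n\omega_iF_{i0}^2=\sum_{i=1}^nd_i(g_i^TW^{-1}g_0)^2=g_0^TW^{-1}g_0=1+F_{00}.
$$
Take the expectation of this identity and of its square, and apply Step 2:
$$
D\E\tau_2=1+O(1/D),\qquad\Big(D^2+2\sum_i\omega_i^2\Big)\E\tau_2^2=1+O(1/D).
$$
Since $\sum\omega_i^2\le D$, the proposition follows.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:cov} and \ref{thm:var}, the limiting law}
We assume that $D$ exceeds a sufficiently large absolute constant. Fix $z\in\R^n$; subscripts on $z$ now denote coordinates. Define $y\in\R^{n+1}$ and $\rho>0$ by
$$
y_0=\|e\|,\qquad y_i=\sqrt{\omega_i}\,z_i,\qquad\rho=\rho(z)=\frac{\|y\|^2}D=\frac1D\Big(\|e\|^2+\sum_i\omega_iz_i^2\Big).
$$
By \eqref{defF}, one step of \eqref{rec} sends $z$ to the vector $z'$ with
$$
z_i'=(1-\pi_i)z_i-\sqrt{\omega_i}\,(Fy)_i .
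$$
We compare it with the Gaussian step
$$
\hat z_i=(1-\pi_i)z_i-\sqrt{\omega_i\rho}\,\gamma_i,\qquad\gamma\sim N(0,\Id_n).
$$
Every error term in the next lemma carries a factor $\omega_i$ or $\omega_j$. This prevents errors from accumulating in the slowly mixing coordinates.

\begin{lemma}\label{lem:step}
Let $u_i=z_i^2+\omega_i\rho$ and $v_i=\omega_i(z_i^2+\rho)$. For all $i,j$, equal or not,
$$
|\E z_i'^2-\E\hat z_i^2|\le\frac CDv_i,\qquad|\E z_i'^2z_j'^2-\E\hat z_i^2\hat z_j^2|\le\frac CD(v_iu_j+u_iv_j).
$$
\end{lemma}

\begin{proof}
Let $\xi=Fy$. We claim that
\begin{align*}
\E\xi_i&=O(|y_i|/D),&
\E\xi_i\xi_j&=\rho\delta_{ij}+O\big((|y_iy_j|+\rho\delta_{ij})/D\big),\\
\E\xi_i\xi_j^2&=O(|y_i|\rho/D),&
\E\xi_i^2\xi_j^2&=(1+2\delta_{ij})\rho^2+O\big(\rho(\rho+y_i^2+y_j^2)/D\big).
\end{align*}
To prove this, expand each left side in monomials of $y$ and use Proposition~\ref{prop:goe}. By parity, the only monomials that survive are:
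\begin{itemize}
\item $y_i$ in the first moment;
\item $y_iy_j$ in the second moment if $i\ne j$, and the $y_a^2$ if $i=j$;
\item the $y_iy_a^2$ in the third moment;
\item the $y_a^2y_b^2$ in the fourth moment.
\end{itemize}
Since $\|y\|^2=D\rho$, replacing $F$ by $\Gamma/\sqrt D$ causes errors within those claimed. The vector $\Gamma y/\sqrt D$ is a centered Gaussian with covariance $\rho\Id+yy^T/D$. Wick's formula and the bound $y_i^2/D\le\rho$ now give the claim.

Next expand $z_i'^2z_j'^2$ in the products $\xi_i^a\xi_j^b$ with $0\le a,b\le2$. The main terms above add up to $\E\hat z_i^2\hat z_j^2$. Recall that $|y_i|=\sqrt{\omega_i}|z_i|$. For $(a,b)=(1,0)$, $(1,1)$, $(2,0)$, $(1,2)$ and $(2,2)$, the errors are at most $C/D$ times
$$
\omega_iz_i^2z_j^2,\quad\omega_iz_j^2(z_i^2+\rho),\quad\omega_iz_j^2(z_i^2+\rho),\quad\omega_iz_i^2\,\omega_j\rho,\quad\omega_i\omega_j\rho(\rho+z_i^2+z_j^2),
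$$
respectively. Each is at most $v_iu_j+u_iv_j$, and the remaining cases are symmetric. The bound for $z_i'^2$ follows in the same way from the first two moments of $\xi_i$.
\end{proof}

Put $\theta=\|e\|^2/s_*$ and $\kappa_i=1-(1-\pi_i)^2$. The diagonal entries of $\Sigma_*$ are $\bar c_i=\theta(1-\pi_i)/(2-\pi_i)$, and $s_*=\sum_i\omega_i/(2-\pi_i)$. It follows that
\begin{equation}\label{ids}
\omega_i\theta=\kappa_i\bar c_i,\qquad\|e\|^2+\sum_i\omega_i\bar c_i=\theta D,\qquad\|e\|^2\ge\frac{\theta D}2,\qquad\bar c_i\le\frac\theta2,\qquad\omega_i\le\kappa_i .
\end{equation}

\begin{proposition}\label{prop:dom}
There is an absolute constant $K_0$ with the following property. Let $D\ge K_0$, $t=1+K_0/D$ and $w\sim N(0,t\Sigma_*)$. Then $z=z_\infty$ satisfies
\begin{equation}\label{dom}
\E z_i^2\le\E w_i^2,\qquad\E z_i^2z_j^2\le\E w_i^2w_j^2\qquad\text{for all }i,j .
\end{equation}
\end{proposition}

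\begin{proof}
The inequalities hold for $z=0$. By Fatou's lemma, it is enough to show that one step of \eqref{rec} preserves them. The upper bounds that Lemma~\ref{lem:step} gives for the moments of $z'$ are polynomials of degree at most two in $z_1^2,\dots,z_n^2$, with nonnegative coefficients. So it suffices to estimate their expectations when $z=w$.

Let $\eta=K_0/D\le1$ and $\rho=\rho(w)$. By \eqref{ids},
$$
\E\rho=t\theta-\frac{\eta\|e\|^2}D\le t\theta\Big(1-\frac\eta4\Big),\qquad
\Cov(w_i^2,\rho)\le\frac{t^2\bar c_i\theta}D,\qquad
\Var\rho\le\frac{t^2\theta^2}D .
$$
Take $K_0\ge8$. Then each of $\E\rho$, $\E w_i^2\rho$ and $\E\rho^2$ is at most $1-\eta/8$ times the value it would have if $\rho$ were the constant $t\theta$.

If $\rho$ were that constant, the Gaussian step would preserve the law of $w$, by the first identity in \eqref{ids}. The terms containing $\rho$ would make up a fraction $\kappa_i$ of $\E w_i^2$. They would make up a fraction $1-(1-\kappa_i)(1-\kappa_j)\ge(\kappa_i+\kappa_j)/2$ of $\E w_i^2w_j^2$. Therefore
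$$
\E\hat z_i^2\le\Big(1-\frac{\eta\kappa_i}8\Big)\E w_i^2,\qquad
\E\hat z_i^2\hat z_j^2\le\Big(1-\frac{\eta(\kappa_i+\kappa_j)}{16}\Big)\E w_i^2w_j^2 .
$$

Since $t\le2$, \eqref{ids} gives $(\E u_i^2)^{1/2}\le C\bar c_i$ and $(\E v_i^2)^{1/2}\le C\kappa_i\bar c_i$, with $C$ independent of $K_0$. The expected errors in Lemma~\ref{lem:step} are thus at most
$$
\frac CD\kappa_i\E w_i^2\qquad\text{and}\qquad\frac CD(\kappa_i+\kappa_j)\E w_i^2w_j^2 .
$$
They are absorbed as soon as $K_0\ge16C$.
\end{proof}

\noindent{\bfseries Proof of Theorem~\ref{thm:cov}.}
Both matrices are diagonal, and the upper bound is contained in \eqref{dom}. For the lower bound, let $z=z_\infty$, $a_i=\E z_i^2$ and $\bar\rho=\E\rho(z)$. Stationarity and Lemma~\ref{lem:step} give
$$
\kappa_ia_i\ge\omega_i\bar\rho-\frac CD\omega_i(a_i+\bar\rho).
$$
By \eqref{ids}, this implies $a_i\ge(1-2C/D)\,\bar c_i\,\bar\rho/\theta$. Insert this bound into the definition of $\bar\rho$. With $h=\|e\|^2/(\theta D)\in[1/2,1]$, we get
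$$
\frac{\bar\rho}\theta\ge h+(1-h)\Big(1-\frac{2C}D\Big)\frac{\bar\rho}\theta .
$$
Hence $\bar\rho/\theta\ge1-4C/D$, and so $a_i\ge(1-6C/D)\bar c_i$. \qed

\medskip
\noindent{\bfseries Proof of Theorem~\ref{thm:var}.}
Let $z=z_\infty$ and $B\succeq0$. By sign symmetry,
$$
\E(z^TBz)^2=\sum_iB_{ii}^2\E z_i^4+\sum_{i\ne j}(B_{ii}B_{jj}+2B_{ij}^2)\E z_i^2z_j^2 .
$$
The coefficients are nonnegative, so \eqref{dom} gives
\begin{equation}\label{quad}
\E(z^TBz)^2\le\E(w^TBw)^2=t^2\big[(\tr B\Sigma_*)^2+2\tr\big((B\Sigma_*)^2\big)\big].
\end{equation}

For $B=\Id$, the entries $\bar c_i$ of $B\Sigma_*$ are at most $\theta/2$, and their sum is at least $\theta(n-s)/2$. For $B=A^TA$, the entries $\theta\pi_i/(2-\pi_i)$ are at most $\theta$, and their sum is at least $\theta s/2$. In both cases $\tr((B\Sigma_*)^2)\le2(\tr B\Sigma_*)^2/D$. Together with \eqref{quad} and Theorem~\ref{thm:cov}, this gives
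$$
\E\big(z^TBz-\tr B\Sigma_*\big)^2\le\frac CD(\tr B\Sigma_*)^2 .
$$
The two concentration bounds follow, because $\|Ax_\infty-b\|^2=\|e\|^2+\|Az\|^2$ and $\|e\|^2+\tr(A^TA\Sigma_*)=\|e\|^2s/s_*$.

Now normalize $u$ so that $u^T\Sigma_*u=1$. Then $\langle u,z\rangle$ has the law of $\sqrt T\gamma_1$, where $T=\|e\|^2u^TVu$ and $\gamma_1$ is an independent standard normal variable. Theorem~\ref{thm:cov} gives $\E T=1+O(1/D)$. Inequality \eqref{quad} with $B=uu^T$ gives $3\E T^2\le3t^2$. Hence $\E(T-1)^2\le C/D$.

For a Borel set $\mathcal B$, let $\phi(v)=\P(\sqrt v\gamma_1\in\mathcal B)$. Differentiating the Gaussian density shows that $|\phi'|$ and $|\phi''|$ are at most $C$ on $[1/2,\infty)$. Since $0\le\phi\le1$, we conclude that
$$
|\phi(v)-\phi(1)-\phi'(1)(v-1)|\le C(v-1)^2\qquad\text{for all }v\ge0 .
$$
So $|\E\phi(T)-\phi(1)|\le C/D$, uniformly in $\mathcal B$. \qed

\medskip
\noindent{\bfseries Proof of Corollary~\ref{cor:avg}.}
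Here subscripts on $z$ again denote iterations. By \eqref{rec}, $\E z_{j+l}z_j^T=(\Id-\E P)^l\,\E z_jz_j^T$ for $l\ge0$. Also $\E z_jz_j^T\to\Cov(x_\infty)$. So the limit in question exists and equals
$$
\sum_{l\in\mathbb Z}(\Id-\E P)^{|l|}\Cov(x_\infty)=\diag\Big(\frac{2-\bar P_i}{\bar P_i}\Big)\Cov(x_\infty).
$$
Proposition~\ref{prop:goe} gives $\bar P_i=\pi_i+\omega_i\E F_{ii}=\pi_i(1+O(1/D))$. It remains to apply Theorem~\ref{thm:cov} and the identity $\bar c_i(2-\pi_i)/\pi_i=\theta/d_i$. \qed

\section{Examples and comparisons}\label{sec:ex}

\subsection{Dependence on the block size}
Let $\sigma_i^2=i^{-a}$ with fixed $a>1$, and let $s\le n/10$ with $n$ large. By \eqref{tail} and Theorem~\ref{thm:all}, $H$ is of order $ns^{a-1}\|e\|^2$, with constants depending on $a$. The bound \eqref{rn} is of order $sn^{2a-1}\|e\|^2$, and the horizon in \eqref{rk} is $n^a\|e\|^2$.

If $s\to\infty$ and $s/n\to0$, then $D\to\infty$ by Remark~\ref{rem:D}, and $f(2\lambda)/f(\lambda)\to2^{-1/a}$. By Theorem~\ref{thm:var}, the ratio $\|Ax_\infty-b\|^2/\|e\|^2$ tends to $1/(1-2^{-1/a})$ in probability.

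Next let $j$ singular values equal one, and let the other $n-j$ equal $\delta$. As $\delta\to0$,
$$
\frac s{s_*}\to\frac{2j-s}{j-s}\quad(s<j),\qquad\qquad
\frac s{s_*}\to\frac{s(2n-j-s)}{(s-j)(n-s)}\quad(s>j).
$$
Theorem~\ref{thm:var} applies when $s$ is at least a large constant away from $0$, $j$ and $n$. So the residual has a peak at the spectral gap, in addition to the one at $s=n$ observed in \cite{RN}.

\subsection{Comparison with row sampling}\label{ex:rows}
Consider the $n+1$ equations
$$
x^{(1)}=\dots=x^{(n-1)}=0,\qquad\delta x^{(n)}=1,\qquad\delta x^{(n)}=-1,
$$
in the coordinates $x^{(i)}$, with $\delta>0$ small. Here $x_*=0$, $\|e\|^2=2$ and $\sigma_n^2=2\delta^2$. Take any row or block Kaczmarz method that never uses the last two equations in the same block. After it first uses one of them, its squared error is always at least $\delta^{-2}=\|e\|^2/\sigma_n^2$.

For this matrix, $\ell(t)\ge(\sqrt{n-1}-\sqrt t)^2$ when $0\le t\le n-1$. So for $n\ge20$ and $s\le n/2$, the BGK horizon is at most an absolute constant, whatever the value of $\delta$. This gain concerns the final accuracy only. By Theorem~\ref{thm:rate}, the speed of convergence still depends on $\delta$.

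\subsection{A finite collection of sketches}
Suppose, as in \cite{RN}, that $N$ Gaussian sketches are drawn once and then sampled uniformly with replacement. Assume $Ns\ge n+2$. Stack the sketched matrices into $\mathbf X\in\R^{Ns\times n}$, and the sketched residuals into $\xi\sim N(0,\|e\|^2\Id)$. By induction, $z_k=Q_k\cdots Q_1z_0-L_k\xi$, where $L_k$ and the $Q_j$ are independent of $\xi$, and
$$
L_k\mathbf X=\Id-Q_k\cdots Q_1\to\Id\quad\text{almost surely}.
$$
Since $\|L_k\|_F\ge\|L_k\mathbf X\mathbf X^\dagger\|_F$, Fatou's lemma gives
$$
\liminf_{k\to\infty}\E\|x_k-x_*\|^2\ge\|e\|^2\E\|\mathbf X^\dagger\|_F^2=\frac{\|e\|^2\|A^\dagger\|_F^2}{Ns-n-1}.
$$
The expectation includes the draw of the collection. For fixed $N$, this lower bound diverges as $\sigma_n\to0$. So Theorem~\ref{thm:all} depends on the sketches being fresh.

\section{Conclusions and future directions}

With fresh Gaussian sketches, the noise injected along a singular direction is controlled by the contraction along that direction. This is why the condition number drops out of the horizon. When $D$ is large, two numbers describe the limit. The parameter $\lambda$ sets the shape of the covariance. The effective block size $s_*$ sets its scale, the size of the residual, and the efficiency of averaging.

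Several questions remain. We have not computed the constants in Theorems~\ref{thm:cov} and \ref{thm:var}, and Theorem~\ref{thm:all} does not cover $n-6\le s\le n-2$. When a large spectral gap lies within six indices of $s$, the two sides of \eqref{twosided} can be far apart. A formula for that case would have to account for rare, nearly singular sketches. Finally, our proofs use the Gaussian distribution in an essential way, and each iteration still requires a dense sketch. It would be useful to know which sparse or structured sketches have the same horizon.

\begin{thebibliography}{99}

\bibitem{BP} B.~Bartan and M.~Pilanci. Distributed sketching methods for privacy preserving regression. arXiv:2002.06538, 2020.

\bibitem{BSS} J.~Batson, D.~A. Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41, 2012.

\bibitem{CM} C.~Cheng and A.~Montanari. Dimension free ridge regression. \emph{Ann. Statist.}, 52, 2024.

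\bibitem{DLLM} M.~Derezi\'nski, F.~Liang, Z.~Liao, and M.~W. Mahoney. Precise expressions for random projections: Low-rank approximation and randomized Newton. arXiv:2006.10653, 2020.

\bibitem{DR} M.~Derezi\'nski and E.~Rebrova. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. \emph{SIAM J. Math. Data Sci.}, 6, 2024. arXiv:2208.09585.

\bibitem{EGW} E.~N. Epperly, G.~Goldshlager, and R.~J. Webber. Randomized Kaczmarz with tail averaging. arXiv:2411.19877, 2024.

\bibitem{EW} E.~N. Epperly and R.~J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.

\bibitem{GHL} G.~Goldshlager, J.~Hu, and L.~Lin. Worth their weight: Randomized and regularized block Kaczmarz algorithms without preprocessing. arXiv:2502.00882, 2025.

\bibitem{GR} R.~M. Gower and P.~Richt\'arik. Randomized iterative methods for linear systems. \emph{SIAM J. Matrix Anal. Appl.}, 36, 2015.

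\bibitem{HMRT} T.~Hastie, A.~Montanari, S.~Rosset, and R.~J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. \emph{Ann. Statist.}, 50, 2022.

\bibitem{JKK} P.~Jain, S.~M. Kakade, R.~Kidambi, P.~Netrapalli, V.~K. Pillutla, and A.~Sidford. A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares). In \emph{FSTTCS}, 2017.

\bibitem{KM} S.~Kwapie\'n and J.~Mycielski. On the Kaczmarz algorithm of approximation in infinite-dimensional spaces. \emph{Studia Math.}, 148, 2001.

\bibitem{MS} T.~Misiakiewicz and B.~Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938, 2024.

\bibitem{Nee} D.~Needell. Randomized Kaczmarz solver for noisy linear systems. \emph{BIT}, 50, 2010.

\bibitem{NT} D.~Needell and J.~A. Tropp. Paved with good intentions: Analysis of a randomized block Kaczmarz method. \emph{Linear Algebra Appl.}, 441, 2014.

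\bibitem{PS} L.~Pastur and M.~Shcherbina. \emph{Eigenvalue Distribution of Large Random Matrices}. American Mathematical Society, 2011.

\bibitem{RN} E.~Rebrova and D.~Needell. On block Gaussian sketching for the Kaczmarz method. arXiv:1905.08894, 2019.

\bibitem{SS} H.-C. Shin and A.~H. Sayed. Mean-square performance of a family of affine projection algorithms. \emph{IEEE Trans. Signal Process.}, 52, 2004.

\bibitem{SV} T.~Strohmer and R.~Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 15, 2009.

\bibitem{ZF} A.~Zouzias and N.~M. Freris. Randomized extended Kaczmarz for solving least squares. \emph{SIAM J. Matrix Anal. Appl.}, 34, 2013.

\end{thebibliography}

\end{document}
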